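# Sharp limits on fluid-mediated fluctuations and information interference under linear non-reciprocal forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fluid leaves no trace in the steady state of particles held by conservative forces. Under non-reciprocal forces, it can mask or enhance their mutual information. In this work, we ask how large this effect can be. We consider $N$ overdamped degrees of freedom under a linear force whose reciprocal part is confining, and let the mobility range over all constant, symmetric, positive-definite matrices. For every such force, we find in closed form the optimal bounds on the factor by which the mobility can rescale the variance of a linear observable. They depend only on $N$ and on a set of angles $\theta_1\ge\theta_2\ge\dots$ that measure non-reciprocity. The largest shift of the mutual information between two linear observables from its equilibrium value is then $(2/\pi)\sum_l\theta_l/l$, up to an error bounded in terms of $\theta_1$. For angles at most $\theta$ and large $N$, the worst-case static information interference of either sign is $(4\theta/\pi)\log N$ plus an explicit constant. For two degrees of freedom with unequal couplings, some mobility erases the information if and only if the couplings have opposite signs. Finally, we bound the effect of the fluid through the spread of its relaxation rates, independently of $N$.

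## I. Introduction

Colloids in optical traps, like any small objects sharing a solvent, are coupled by the flows they generate [1,2]. This coupling enters friction and noise together, so at equilibrium it changes the dynamics but not the stationary distribution. In driven systems the cancellation fails, and mobilities affect both dissipation and static correlations [3,4].

Information theory offers a way to separate such sources of dependence [5,6]. Marchetti, Busiello, and Nicoletti recently applied it to systems with non-diagonal noise [7]. For two particles under a linear non-conservative force, they computed how hydrodynamic coupling changes the mutual information (MI). They found that this *static information interference* can take either sign.

Their example raises a question that, to our knowledge, has not been asked: for a given force, how much can the fluid change? In particular, does a nearly conservative force make the fluid nearly invisible, however many particles it couples?

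The closest results we know come from matrix analysis. Kahan showed that if a matrix has imaginary spectrum, its Hermitian part is at most $O(\log N)$ times its anti-Hermitian part in norm [8]. Pokrzywa found the optimal bound of this type, a sum of cotangents [9]. Related phenomena occur for Volterra operators [10] and in McIntosh's counterexample to the abstract Kato square root problem [11]. In our problem, however, the antisymmetric part of the relevant matrix is known only relative to its symmetric part, which is the unknown. For equal angles $\theta$, the bounds of Refs. [8,9] therefore become void once $\theta\log N$ is large.

Here, we solve this nonlinear problem. We first characterize the steady states that a mobility can produce and obtain the exact range of their fluctuations for every confining linear force. We then derive the resulting limits on information interference, and show that large interference requires widely separated timescales.

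## II. Non-reciprocal forces in a shared fluid

We take the hydrodynamic model of Ref. [7] with $N\ge2$ degrees of freedom (DOFs), in units where $k_BT=\tau=1$:

$$\dot{\mathbf x}=-\mu K\mathbf x+\sqrt2\,\mu^{1/2}\boldsymbol\xi. \tag{1}$$

The force is $-K\mathbf x$, and $\boldsymbol\xi$ is standard white noise. A *mobility* $\mu$ is any constant, symmetric, positive-definite matrix.

We split $K=K_s+K_a$ into symmetric and antisymmetric parts, and **assume throughout that $K_s$ is positive definite**. Then $\mu K$ is similar to $\mu^{1/2}K\mu^{1/2}$, whose symmetric part is positive definite, so the system is stable in every fluid. The assumption is nearly necessary for this: if $v^TKv<0$, then $\operatorname{tr}\mu K<0$ for mobilities close to $vv^T$.

The steady state is a centered Gaussian, whose covariance $\Sigma(\mu)$ is the unique solution of

$$\mu K\Sigma+\Sigma K^T\mu=2\mu. \tag{2}$$

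Our reference is the equilibrium covariance of the reciprocal part, $\Sigma_0=K_s^{-1}$.

### A. Angles of non-reciprocity

Let $m=\lfloor N/2\rfloor$. The eigenvalues of $K_s^{-1}K_a$ are $\pm i\tan\theta_l$, with an extra zero for odd $N$, where

$$\pi/2>\theta_1\ge\dots\ge\theta_m\ge0 .$$

These angles are known as the phases of the matrix $K$ [12]. They all vanish exactly when the force is conservative.

A change of frame $\mathbf x\to C\mathbf x$ sends $(\mu,K,\Sigma)$ to $(C\mu C^T,\,C^{-T}KC^{-1},\,C\Sigma C^T)$. It preserves the angles and the spectrum of $K_s\Sigma$. Every force has a frame in which

$$K=\mathbb 1+\bigoplus_{l=1}^m\tan\theta_l\begin{pmatrix}0&1\\-1&0\end{pmatrix}, \tag{3}$$

with one more zero block for odd $N$. Thus, forces with the same $N$ and the same angles differ only by a change of frame.

### B. Steady states allowed by the fluid

At equilibrium, equipartition states that the virial matrix $K\Sigma$ is the identity. Out of equilibrium, the following constraint remains.

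**Result 1.** *A positive-definite $\Sigma$ equals $\Sigma(\mu)$ for some mobility if and only if $K\Sigma$ is diagonalizable over $\mathbb C$ and all its eigenvalues have real part one.*

Indeed, set $V=K\Sigma-\mathbb 1$. Equation (2) says that $\mu V$ is antisymmetric, as in the standard decomposition of a linear drift [13]. Hence $\mu^{1/2}V\mu^{-1/2}$ is antisymmetric, and $V$ is diagonalizable with imaginary spectrum. Conversely, such a real $V$ can be written as $C^{-1}WC$ with $C$ real and $W$ real antisymmetric. Then $\mu=C^TC$ satisfies Eq. (2).

## III. The angles fix the range of fluctuations

We now state our main result. Define

$$\Lambda_\pm=\prod_{l=1}^{m}\frac{\sin^2\dfrac{(2l-1)\pi\pm2\theta_l}{2N}}{\sin^2\dfrac{(2l-1)\pi}{2N}}. \tag{4}$$

**Result 2.** *For every force with $K_s>0$ and every mobility,*

$$\Lambda_-\,\Sigma_0\le\Sigma(\mu)\le\Lambda_+\,\Sigma_0 \tag{5}$$

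*as quadratic forms. Both constants are optimal for each force:*

$$\sup_\mu\lambda_{\max}(K_s\Sigma)=\Lambda_+,\qquad \inf_\mu\lambda_{\min}(K_s\Sigma)=\Lambda_- .$$

We prove Eq. (5) in Appendix A and construct mobilities that approach equality in Appendix B. To first order in the angles, Eq. (4) reduces to the cotangent sum of Ref. [9].

Since the sine is concave, Eq. (4) also gives bounds that do not involve $N$:

$$\prod_l\Big(1-\frac{2\theta_l}{(2l-1)\pi}\Big)^2\le\Lambda_-\le\Lambda_+\le\prod_l\Big(1+\frac{2\theta_l}{(2l-1)\pi}\Big)^2 .$$

For instance, a network with a single non-reciprocal bond has only one non-zero angle. No fluid can then quadruple any variance, whatever the strength of the bond and the size of the network.

If instead all angles equal $\theta$, then $\Lambda_\pm$ is of order $N^{\pm2\theta/\pi}$ (Appendix C). Weak but widespread non-reciprocity thus allows arbitrarily strong amplification and squeezing in a large system.

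## IV. Masking and enhancement of information

By a *pair* we mean two linearly independent linear observables. If their correlation coefficient is $\rho$, their MI is

$$I=\log\cosh z,\qquad z=\operatorname{artanh}|\rho| .$$

We write $I_0$ and $z_0$ for the values under $\Sigma_0$. For the coordinates $x_1,x_2$, the static interference of Ref. [7] is

$$\Xi_{\rm int}=I(\mu)-I(\mu_{\rm d}),$$

where $\mu_{\rm d}$ is the diagonal part of $\mu$. There is no purely fluid term, because a diagonal $K$ gives a factorized steady state.

### A. Limits on static interference

The relevant scale is

$$\Delta=\frac12\log\frac{\Lambda_+}{\Lambda_-}=\sum_{l=1}^m\log\frac{\sin\frac{(2l-1)\pi+2\theta_l}{2N}}{\sin\frac{(2l-1)\pi-2\theta_l}{2N}}. \tag{6}$$

**Result 3.** *For forces with $K_s>0$, the following hold.*

*(a) Every pair and every mobility satisfy $|z-z_0|\le\Delta$. Consequently, $|I-I_0|\le\Delta$, any two mobilities satisfy $|I(\mu)-I(\mu')|\le2\Delta$, and $|\Xi_{\rm int}|\le2\Delta$.*

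*(b) For each force,*

$$\sup_{\mu,\ \rm pairs}|I-I_0|=\frac2\pi\sum_{l=1}^m\frac{\theta_l}{l}+O(1), \tag{7}$$

*with an error bounded in terms of $\theta_1$ alone.*

*(c) If $N$ is even and all angles are equal, the suprema of $|I-I_0|$ and $|I(\mu)-I(\mu')|$ over mobilities and pairs are exactly $\Delta$ and $2\Delta$.*

*(d) Fix $0<\theta<\pi/2$. Over all forces with $\theta_1\le\theta$ and all mobilities, both $\sup\Xi_{\rm int}$ and $-\inf\Xi_{\rm int}$ equal*

$$\frac{4\theta}{\pi}\log\frac N\pi+2\log\frac{\Gamma(\frac12-\frac\theta\pi)}{\Gamma(\frac12+\frac\theta\pi)}+o(1) \tag{8}$$

*as $N\to\infty$. This remains true if all self-mobilities are required to be equal, $\mu_{\rm d}=\mathbb 1$.*

The proof is in Appendix C. Equation (7) answers the question raised in the Introduction. With $\theta_1$ bounded away from $\pi/2$, the largest effect of the fluid stays bounded as the system grows precisely when $\sum_l\theta_l/l$ does. Smallness of each angle is not enough.

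### B. Complete masking requires couplings of opposite sign

Let $N=2$ and $K_{12}\ne K_{21}$. Result 1 then reduces to $\operatorname{tr}K\Sigma=2$ and $\det K\Sigma>1$. Since $\det K=\det K_s/\cos^2\theta_1$, the allowed covariances are exactly those for which $K_s\Sigma$ has eigenvalues $1\pm e$ with

$$|e|<\sin\theta_1=\tanh\Delta .$$

Normalize $x_1$ and $x_2$ to unit variance under $\Sigma_0$. Multiplying the variances of the uncorrelated observables $x_1\pm x_2$ by $1\pm e$ shifts $\operatorname{artanh}\rho$ by $\operatorname{artanh}e$. Hence every shift in $(-\Delta,\Delta)$ occurs. Conversely, Eq. (C1) below gives $|z-z_0|\le\operatorname{artanh}|e|<\Delta$. In terms of the couplings,

$$\sinh z_0=\frac{|K_{12}+K_{21}|}{2\sqrt{\det K_s}},\qquad \sinh\Delta=\frac{|K_{12}-K_{21}|}{2\sqrt{\det K_s}},$$

so that $I_\pm=\log\cosh(z_0\pm\Delta)$ reads

$$I_\pm=\log\frac{4\sqrt{K_{11}K_{22}\det K}\pm|K_{12}^2-K_{21}^2|}{4K_{11}K_{22}-(K_{12}+K_{21})^2}. \tag{9}$$

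If $K_{12}K_{21}\ge0$, the MI ranges over $(I_-,I_+)$. If $K_{12}K_{21}<0$, then $z_0<\Delta$ and it ranges over $[0,I_+)$. Thus, some mobility makes the two DOFs independent if and only if their couplings have opposite signs.

### C. Particles in separate traps

Consider $n\ge2$ particles in a plane, each in its own copy of a trap with stiffness matrix

$$\begin{pmatrix}1&\tan\theta\\-\tan\theta&1\end{pmatrix},\qquad 0<\theta<\pi/2 .$$

The particles would be independent without hydrodynamic coupling. They would also be independent in any fluid if $\theta$ were zero.

With both ingredients, the supremum over mobilities of the MI between the first coordinates of two given particles is $(2\theta/\pi)\log n+O(1)$ (Appendix C). The fluid can therefore use the driving of all the other particles to correlate a single pair.

### D. Slowly switching mobility

Let the mobility depend on an environmental state $i$, in the slow-jump limit of Ref. [7]. The steady state is then a mixture of Gaussians, each obeying Eq. (5). The purely environmental MI vanishes, and the chain rule gives the dynamic interference as

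$$\Xi_{\rm int,env}=I_{\rm tot}-\langle I_{\rm int}\rangle=I(x_1;i)-I(x_1;i\,|\,x_2).$$

Let $\sigma^2$ be the minimum over $c$ of the variance of $x_1-cx_2$ under $\Sigma_0$. By Eq. (5), the conditional entropies satisfy

$$h(x_1|x_2)\le\tfrac12\log(2\pi e\Lambda_+\sigma^2),\qquad h(x_1|x_2,i)\ge\tfrac12\log(2\pi e\Lambda_-\sigma^2).$$

Hence $0\le I(x_1;i|x_2)\le\Delta$. The same argument without conditioning on $x_2$ bounds $I(x_1;i)$. Therefore $|\Xi_{\rm int,env}|\le\Delta$ for any number of environmental states.

## V. Large interference requires separated timescales

The mobilities of Appendix B contain a hierarchy of $N$ timescales. To see whether this is necessary, let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\mu K_s$. It measures the spread of relaxation rates of the reciprocal system.

**Result 4.** *For $K_s>0$ there is a constant $c$, depending only on $\theta_1$, such that for every $N$ and every mobility*

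$$c^{-1}(1+\log\kappa)^{-2\theta_1/\pi}\,\Sigma_0\le\Sigma(\mu)\le c\,(1+\log\kappa)^{2\theta_1/\pi}\,\Sigma_0. \tag{10}$$

*The exponent $2\theta_1/\pi$ cannot be reduced on either side.*

We prove this in Appendix D. If both $\mu$ and $\mu_{\rm d}$ have spread at most $\kappa$, Eqs. (10) and (C1) give

$$|\Xi_{\rm int}|\le\frac{4\theta_1}{\pi}\log(1+\log\kappa)+2\log c .$$

When the spread is polynomial in $N$, interference at fixed $\theta_1$ thus grows at most as $\log\log N$.

## VI. Discussion

We have determined how far the choice of mobility can move the steady state of a confined linear system. The optimal bounds on fluctuations are explicit for every force and depend only on its dimension and angles. For the MI, the corresponding bound is optimal when $N$ is even and the angles coincide. For all other forces it is optimal up to a term bounded in terms of $\theta_1$.

The bounds apply to every constant mobility, including the Rotne–Prager–Yamakawa tensors used in Ref. [7]. Their optimality refers to the whole class of positive-definite matrices, and we do not claim that an arrangement of spheres realizes the extremal ones. Result 4 shows that such a realization would require very widely separated timescales at large $N$.

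Our analysis does not cover non-linear forces, position-dependent mobilities, or switching at a finite rate. It would also be interesting to find the exact error term in Eq. (7) for unequal angles.

## Appendix A: Bounds on the covariance

We raise the angles from zero and control the growth of the extreme eigenvalues. A triangular matrix with rank-one symmetric part, which is a classical tool in the linear theory [10], appears here as a Lagrange multiplier.

Work in the frame (3), where $\Sigma_0=\mathbb 1$. For $s\in[0,1]$, define $K(s)$ and $\Lambda_\pm(s)$ by replacing each $\theta_l$ with $s\theta_l$. Let $\mathcal C$ be the set of pairs $(s,\Sigma)$ with $\Sigma>0$ such that all eigenvalues of $K(s)\Sigma$ have real part one. By Result 1, it contains every $(1,\Sigma(\mu))$. On $\mathcal C$ we have $\operatorname{tr}\Sigma=N$ and $\det\Sigma\ge1/\det K$, so $\mathcal C$ is compact. At $s=0$ it contains only $\Sigma=\mathbb 1$.

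Fix $\eta>0$ and consider

$$\max_{\mathcal C}\Big[\log\frac{\lambda_{\max}(\Sigma)}{\Lambda_+(s)}-\eta s\Big],\qquad \min_{\mathcal C}\Big[\log\frac{\lambda_{\min}(\Sigma)}{\Lambda_-(s)}+\eta s\Big]. \tag{A1}$$

We show that both are attained at $s=0$, where they vanish. Letting $\eta\to0$ then proves Eq. (5). Suppose instead that one of them is attained at some $s>0$, and let $\lambda$ be the corresponding eigenvalue.

### 1. Stationarity conditions

By the real Schur decomposition [14], we can write $\Sigma=XX^T$ so that $F=X^TK(s)X$ is block upper triangular. Since $F$ is similar to $K(s)\Sigma$, each diagonal block is either the number $1$ or a $2\times2$ matrix with trace $2$ and non-real eigenvalues. The symmetric part $R=X^TX$ of $F$ has the spectrum of $\Sigma$. Choose a real unit vector $v$ with $Rv=\lambda v$, and set $P=vv^T$.

Now vary $(s,X)$ under two sets of constraints: the entries of $F$ below the diagonal blocks vanish, and the traces of these blocks are fixed. Nearby solutions still belong to $\mathcal C$. Our point therefore remains a local extremum when the eigenvalue in Eq. (A1) is replaced by $v^TFv=\operatorname{tr}PF$.

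Linear combinations of the constraints have the form $\operatorname{tr}ZF$, where $Z$ is block upper triangular with scalar diagonal blocks $z_a\mathbb 1$. Under $\delta X=XB$ we have $\delta F=B^TF+FB$, so for any $Y$

$$\operatorname{tr}(Y\,\delta F)=\operatorname{tr}\big[(YF+Y^TF^T)B\big].$$

The constraints are independent at fixed $s$. Indeed, if $ZF+Z^TF^T=0$, the diagonal blocks give $z_aR_{aa}=0$, so $z_a=0$. The upper blocks then give $ZF=0$, so $Z=0$.

Hence a smooth curve $X(s)$ of solutions passes through our point, and there is a multiplier $Z$ such that $Y=P-Z$ satisfies $YF+Y^TF^T=0$. Since $PR=\lambda P$, this reads

$$ZF+(FZ)^T=2\lambda P. \tag{A2}$$

Both $ZF$ and $FZ$ are block upper triangular. By Eq. (A2), both agree with $2\lambda P$ above the diagonal blocks. Their diagonal blocks are both $z_aF_{aa}$. Thus $ZF=FZ$, and $G=ZF/\lambda$ obeys

$$[F,G]=0,\qquad G+G^T=2P. \tag{A3}$$

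The diagonal blocks of Eq. (A2) read $z_aR_{aa}=\lambda v_av_a^T$. For a $2\times2$ block, comparing ranks gives $z_a=0$, so $G_{aa}=0$. For a $1\times1$ block, $G_{aa}=v_a^2$. The eigenvalues $p_1,\dots,p_N$ of $G$ are therefore non-negative, and they sum to $\operatorname{tr}P=1$.

### 2. Derivative along the curve

Write $F=R+iQ$ and $G=P+iH$, with $Q$ and $H$ Hermitian and purely imaginary. Since $[R,P]=0$, the anti-Hermitian and Hermitian parts of $[F,G]=0$ give

$$[Q,H]=0,\qquad [R,H]=-[Q,P].$$

For real $t$, it follows that

$$[Q-tR,\,H-tP]=0,\qquad [R,\,H-tP]=-[Q-tR,\,P].$$

By the first identity, $H-tP$ preserves $\ker(Q-tR)$. By the second, it is self-adjoint on this kernel for the inner product defined by $R$. The kernels for different $t$ are $R$-orthogonal and span $\mathbb C^N$. We obtain an $R$-orthonormal basis $w_j$ and real numbers $h_j$ with

$$Qw_j=t_jRw_j,\qquad (H-t_jP)w_j=h_jw_j,\qquad t_j=\tan(s\vartheta_j). \tag{A4}$$

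Here $\vartheta_j$ runs over the $\pm\theta_l$, with an extra zero for odd $N$. By complex conjugation, the list of pairs $(\vartheta_j,h_j)$ is invariant under an overall change of sign.

Along the curve $X(s)$, the quantity $\operatorname{tr}ZF$ is constant, and the variation of $X$ does not contribute to $\operatorname{tr}YF$. The derivative of $v^TFv$ is therefore $\operatorname{tr}(Y\partial_sF)$, with $X$ held fixed. The eigenspaces of $K(s)$ do not depend on $s>0$, so Eq. (A4) gives

$$\partial_sF\,w_j=i\vartheta_j(1-it_j)Fw_j,\qquad YFw_j=(PF-\lambda G)w_j=-i\lambda h_jw_j .$$

Since the trace is real, we find

$$\frac{d}{ds}\log v^TFv=\sum_j\vartheta_jh_j=2\sum_{h_j>0}\vartheta_jh_j. \tag{A5}$$

### 3. Location of the $h_j$

By Eq. (A4), $(r+iG)w_j=(r-h_j)w_j+(i-t_j)Pw_j$. In the basis $w_j$, this is a diagonal matrix plus a matrix of rank one. Using $v=\lambda\sum_j(w_j^*v)w_j$ and taking determinants,

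$$\prod_j(r+ip_j)=\prod_j(r-h_j)\Big[1+\sum_j\frac{c_j(i-t_j)}{r-h_j}\Big],\qquad c_j=\lambda|v^Tw_j|^2. \tag{A6}$$

For $r>0$, the left side is non-zero and has argument

$$\Phi(r)=\sum_j\arctan(p_j/r).$$

This function is positive and strictly decreasing. By concavity, $\Phi(r)\le N\arctan[1/(Nr)]$.

Each positive $h_j$ is simple and has $c_j>0$, since otherwise the right side of Eq. (A6) would vanish at $r=h_j$. Label the positive values $h_1>h_2>\cdots$. By the sign symmetry, there are at most $m$ of them. Evaluating Eq. (A6) at $h_k$ gives

$$\Phi(h_k)\equiv\pi/2+s\vartheta_k\pmod\pi .$$

Between two consecutive positive values, $\sum_jc_j/(r-h_j)$ has a zero. There the expression (A6) is real, so $\Phi$ crosses a multiple of $\pi$. Hence $\Phi(h_k)>(k-1)\pi$, and therefore $\Phi(h_k)\ge(k-\frac12)\pi+s\vartheta_k$. Combining this with the upper bound on $\Phi$,

$$0<h_k\le\frac1N\cot\frac{(2k-1)\pi+2s\vartheta_k}{2N}. \tag{A7}$$

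### 4. Rearrangement

For real $k\in[1,m]$ and $0\le\vartheta<\pi/2$, define

$$f_\pm(k,\vartheta)=\frac\vartheta N\cot\xi_\pm,\qquad \xi_\pm=\frac{(2k-1)\pi\pm2s\vartheta}{2N}\in(0,\pi/2).$$

These functions are non-negative, and

$$\partial_k\partial_\vartheta f_\pm=-\frac{\pi}{N^2\sin^2\xi_\pm}\Big(1\mp\frac{2s\vartheta}{N}\cot\xi_\pm\Big)\le0 .$$

For the upper sign, we used $\cot\xi\le1/\xi$ and $2s\vartheta\le\pi$. Among all assignments of the angles to the indices $k$, the sum of $f_\pm$ is thus largest when $\theta_l$ is assigned to $k=l$.

To bound Eq. (A5) from above, keep only the terms with $\vartheta_k>0$ and apply Eq. (A7). These $\vartheta_k$ form a sublist of the angles, and completing the assignment adds non-negative terms. To bound it from below, do the same with the terms with $\vartheta_k<0$. We obtain

$$\frac{d\log\Lambda_-}{ds}=-2\sum_lf_-(l,\theta_l)\le\frac{d}{ds}\log v^TFv\le2\sum_lf_+(l,\theta_l)=\frac{d\log\Lambda_+}{ds}.$$

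Because $\eta>0$, slightly decreasing $s$ along the curve strictly improves the extremum in Eq. (A1). This contradiction proves Eq. (5).

## Appendix B: Extremal mobilities

### 1. A triangular frame for every force

Choose $\psi_l=\theta_l$ for all $l$, or $\psi_l=-\theta_l$ for all $l$, and set

$$q(\zeta)=(1+\zeta)^{N-2m}\prod_{l=1}^m(1-2\zeta\cos\phi_l+\zeta^2),\qquad \phi_l=\frac{(2l-1)\pi+2\psi_l}{N}.$$

Let $S$ be the $N\times N$ upper shift matrix. Then $F=q(S)$ is upper triangular with unit diagonal.

The matrix $U_\omega=S+\omega(S^T)^{N-1}$ has the $N$-th roots of $\omega$ as eigenvalues, and $U_\omega^k=S^k+\omega(S^T)^{N-k}$ for $0\le k\le N$. The coefficients of $q$ satisfy $q_k=q_{N-k}$, so

$$F+\omega F^T=q(U_\omega). \tag{B1}$$

In particular, the symmetric part $R$ of $F$ has eigenvalues $q(\zeta)/2$ with $\zeta^N=1$.

These eigenvalues are positive. Indeed, $q$ has exactly one simple zero in each open arc between consecutive $N$-th roots of unity. The real function $e^{-iN\alpha/2}q(e^{i\alpha})$ therefore alternates in sign at the points $\alpha=2\pi k/N$. So does its prefactor, and $q(1)>0$.

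By Eq. (B1), the roots of $\det(F+\omega F^T)$ are the $N$-th powers of the zeros of $q$. They are $-e^{\pm2i\psi_l}$, together with $-1$ for odd $N$. The matrix (3) gives the same roots. Thus $F$ and $K$ have the same angles, and there is a frame in which $K=F$.

When all $\psi_l$ vanish, $q=1+\zeta^N$. Dividing by this case shows that

$$q(1)/2=\Lambda_\pm\quad\text{for }\psi_l=\pm\theta_l .$$

If $N$ is even and all $\psi_l$ equal the same $\theta\ge0$, the relabeling $l\to m+1-l$ also gives $q(-1)/2=\Lambda_-$. In that case, one matrix $R$ has both $\Lambda_+$ and $\Lambda_-$ as eigenvalues.

### 2. A hierarchy of timescales

In this frame, take $\mu=\operatorname{diag}(M,M^2,\dots,M^N)$ with $M>1$. Equation (2) becomes

$$(F\Sigma)_{jj}=1,\qquad (F\Sigma)_{jk}=-M^{k-j}(F\Sigma)_{kj}\quad(j>k).$$

Hence $F\Sigma=U+E$, where $U$ is upper triangular with unit diagonal and $\|E\|_{\rm Fr}\le\|F\Sigma\|_{\rm Fr}/M$ in the Frobenius norm. The matrix $F^{-1}U$ is also upper triangular with unit diagonal. Thus $\Sigma-\mathbb 1$ agrees with $F^{-1}E$ on and below the diagonal. Since $\Sigma$ is symmetric,

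$$\|\Sigma-\mathbb 1\|_{\rm Fr}\le\varepsilon\|\Sigma\|_{\rm Fr},\qquad \varepsilon=\sqrt2\,\|F\|\,\|F^{-1}\|/M .$$

For $\varepsilon<1$, this gives

$$\|\Sigma-\mathbb 1\|_{\rm Fr}\le\frac{\varepsilon\sqrt N}{1-\varepsilon}. \tag{B2}$$

Therefore $K_s\Sigma\to R$ as $M\to\infty$, which completes the proof of Result 2.

## Appendix C: Derivations for the mutual information

**Part (a).** For a pair with standard deviations $\sigma_1,\sigma_2$,

$$\frac{\operatorname{Var}(x_1+tx_2)}{\operatorname{Var}(x_1-tx_2)}=\frac{1+c_t\rho}{1-c_t\rho},\qquad c_t=\frac{2t\sigma_1\sigma_2}{\sigma_1^2+t^2\sigma_2^2}.$$

As $t$ ranges over the reals, $c_t$ covers $[-1,1]$, so the maximum of this ratio is $e^{2z}$. It follows that

$$b\,\Sigma_0\le\Sigma\le a\,\Sigma_0\quad\Longrightarrow\quad|z-z_0|\le\tfrac12\log(a/b). \tag{C1}$$

Part (a) follows from Eq. (5), because $\log\cosh$ has slope at most one.

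**Test pairs.** Let $u,v$ be uncorrelated observables of unit variance under $\Sigma_0$. Suppose that under $\Sigma$ they are uncorrelated with variances $a,b$. For any $z_0\ge0$, the pair $e^{z_0/2}u\pm e^{-z_0/2}v$ has reference value $z_0$, and

$$z=\big|z_0+\tfrac12\log(a/b)\big|. \tag{C2}$$

In particular, $I-I_0\to\frac12\log(a/b)$ as $z_0\to\infty$.

**Part (b).** The function $g(x)=\log(\sin x/x)$ has bounded derivative on $[0,\pi/2]$. Hence

$$\log\Lambda_\pm=2\sum_l\log\Big(1\pm\frac{2\theta_l}{(2l-1)\pi}\Big)+O(1)=\pm\frac2\pi\sum_l\frac{\theta_l}{l}+O(1), \tag{C3}$$

with errors bounded in terms of $\theta_1$. This gives the upper bound in Eq. (7).

The lower bound is trivial for $m=1$. For $m\ge2$, split the matrix (3) into two blocks $K'$ and $K''$, carrying the odd- and even-numbered angles, and use a block-diagonal mobility. By Result 2, we can choose $u$ in the first block and $v$ in the second with $a$ and $b$ arbitrarily close to $\Lambda_+(K')$ and $\Lambda_-(K'')$. Since the angles decrease, both $\sum_l\theta_{2l-1}/l$ and $\sum_l\theta_{2l}/l$ are at least $\sum_l\theta_l/l-\theta_1$. Equations (C2) and (C3) give the claim.

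**Part (c).** In the frame (3), $K=\mathbb 1+J\tan\theta$ with $J$ orthogonal and $J^2=-\mathbb 1$. Thus $J$ turns $\mathbb R^N$ into a complex Hermitian space. Its unitary maps leave $K$ unchanged, so they map allowed covariances to allowed covariances.

By Appendix B, some limit of allowed covariances has orthonormal eigenvectors $u,v$ with eigenvalues $\Lambda_+,\Lambda_-$. The pairs $(u,v)$ and $(v,-u)$ have the same Hermitian Gram matrix, since $u^TJv=-v^TJu$. A unitary map therefore produces a second limit with the two eigenvalues exchanged. For $z_0\ge\Delta$, Eq. (C2) gives $z=z_0\pm\Delta$ in the two limits, for the same force and the same pair. Letting $z_0\to\infty$ proves part (c).

**Separate traps.** Here $z_0=0$, so the upper bound in Sec. IV C follows from part (a) and Eq. (C3). For the lower bound, take $u,v$ as in part (b). They lie in orthogonal $J$-invariant subspaces, so $(u\pm v)/\sqrt2$ are orthonormal in the Hermitian sense. A unitary map sends them to the first coordinates of the two given particles. Equation (C2) with $z_0=0$ and Eq. (C3) then give the lower bound.

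**Part (d).** Let $\Delta_N$ be the value of Eq. (6) when all angles equal $\theta$, and put $\nu=\theta/\pi$. Write $\sin x=xe^{g(x)}$. The factors $x$ contribute

$$\log\prod_{l=1}^m\frac{l-\frac12+\nu}{l-\frac12-\nu}=2\nu\log\frac N2+\log\frac{\Gamma(\frac12-\nu)}{\Gamma(\frac12+\nu)}+o(1).$$

The terms in $g$ form a Riemann sum converging to $2\nu g(\pi/2)=2\nu\log(2/\pi)$. Thus $2\Delta_N$ has the expansion (8). Since $\Delta$ increases with each angle, $|\Xi_{\rm int}|\le2\Delta_N$.

For the converse, we show that any two mobilities can be turned into a mobility and its diagonal part by adding two DOFs. Take a force acting on $\mathbf y\in\mathbb R^{N-2}$, two mobilities $\mu_1,\mu_2$, and a pair $C\mathbf y$. Add uncoupled DOFs $\mathbf y'\in\mathbb R^2$ of unit stiffness, which leaves the non-zero angles unchanged. Set $(x_1,x_2)=C\mathbf y+\epsilon\mathbf y'$. For small $a_1,a_2>0$, define

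$$\tilde\mu_k=a_k\mu_k\oplus\epsilon^{-2}\big(\mathbb 1-a_kC\mu_kC^T\big),\qquad k=1,2 .$$

The corresponding covariances are $\Sigma(\mu_k)\oplus\mathbb 1$.

View each $\tilde\mu_k$ as an inner product on linear observables. Then $x_1,x_2$ are orthonormal for both. Moreover,

$$\operatorname{tr}(\tilde\mu_1\tilde\mu_2^{-1})=\frac{a_1}{a_2}\operatorname{tr}(\mu_1\mu_2^{-1})+2+O(a_1+a_2),$$

and by continuity we can choose small $a_1,a_2$ that make this trace equal to $N$. The form $\tilde\mu_1$ then has trace $N-2$ on the $\tilde\mu_2$-orthogonal complement of $x_1,x_2$.

Every real symmetric matrix is orthogonally similar to one with constant diagonal [14]. We can thus complete $x_1,x_2$ to a frame in which $\tilde\mu_2=\mathbb 1=(\tilde\mu_1)_{\rm d}$. In this frame, the interference of $\tilde\mu_1$ tends to $I(\mu_1)-I(\mu_2)$ as $\epsilon\to0$.

Apply this to the examples of part (c) in dimension $2m-2$, with one more uncoupled DOF if $N$ is odd. We obtain values of $\Xi_{\rm int}$ arbitrarily close to $\pm2\Delta_{2m-2}$. Since $\Delta_N-\Delta_{2m-2}\to0$, part (d) follows.

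## Appendix D: Bound from the spread of timescales

Write $\theta=\theta_1$. Choose a frame in which $\Sigma=\mathbb 1$ and $\mu$ is diagonal, and let $F$ be the force matrix there, with symmetric part $R$. We must bound the eigenvalues of $R$. Let $\ell$ be the logarithm of the condition number of $\mu$ in this frame, and define

$$F(t)=\mu^{-it}F\mu^{it},\qquad 0\le\operatorname{Im}t\le\tfrac12 .$$

Real translations of $t$ act by unitary conjugation, so extrema over $t$ and complex unit vectors $v$ are attained. On the lower edge of the strip, $v^*F(t)v$ lies in the sector $|\arg|\le\theta$. On the upper edge, Eq. (2) says that the Hermitian part of $F(t)$ is $\mathbb 1$. By the minimum principle, the Hermitian part is positive definite throughout the strip.

The sector condition also holds throughout. Otherwise, one of the harmonic functions $\operatorname{Re}[e^{\pm i(\pi/2-\theta)}v^*F(t)v]$ would have a negative minimum. It would be non-constant, so the minimum would lie on the upper edge. There the derivative of $v^*F(t)v$ is purely imaginary, and tangential stationarity forces it to vanish. This contradicts Hopf's boundary lemma.

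Let $p(t)$ be either $v^*F(t)v$ or $v^*F(t)^{-1}v$. In both cases, $\log p$ is bounded and analytic, $|\arg p|\le\theta$, and $|p|\le\sec\theta$ on the upper edge. We now use the classical conjugate-function estimate of a modulus by an argument. For $0<y<1/2$, the kernel

$$k(t)=\frac{\cos\pi y\,\sinh\pi t}{\sinh^2\pi t+\sin^2\pi y}$$

has a single pole in the strip, at $iy$, with residue $1/(2\pi)$. It is real and odd on the lower edge, and equals $-i\varpi(x)$ with $\varpi>0$ on the upper edge. Cauchy's theorem, applied to $k$ and to $k\log p$, gives $\int\varpi=1$ and

$$\log|p(iy)|=\int k(x)\arg p(x)\,dx+\int\varpi(x)\log|p(x+\tfrac i2)|\,dx .$$

Direct integration gives $\int|k(x)|\,dx=(2/\pi)\log\cot(\pi y/2)$. Applying the identity to real translates of $p$, we obtain

$$\sup_x|p(x+iy)|\le\sec\theta\,[\cot(\pi y/2)]^{2\theta/\pi}.$$

The function $p$ is a finite sum of exponentials with frequencies in $[-\ell,\ell]$. Hence $e^{-i\ell t}p(t)$ is bounded for $\operatorname{Im}t\le y$, and the maximum principle gives $|p(0)|\le e^{\ell y}\sup_x|p(x+iy)|$. Choose $y=1/(3+\ell)$. Since the symmetric part of $F^{-1}$ is at least $R^{-1}\cos^2\theta$,

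$$\|R\|,\ \|R^{-1}\|\le e\sec^3\theta\,(3+\ell)^{2\theta/\pi}. \tag{D1}$$

Finally, $\kappa$ is the eigenvalue ratio of $\mu R$, so

$$\ell\le\log\kappa+\log\big(\|R\|\,\|R^{-1}\|\big)\le\log\kappa+2\log(3+\ell)+O(1).$$

Therefore $3+\ell=O(1+\log\kappa)$, with constants depending only on $\theta$. Substituting in Eq. (D1) proves Eq. (10).

For optimality of the exponent, use Appendix B with even $N$, all $\psi_l=\theta$, and $M=N^3$. By Eqs. (5) and (C3), $\|F\|\,\|F^{-1}\|\le\sec\theta\,\Lambda_+/\Lambda_-=O(N^2)$, so the right side of Eq. (B2) tends to zero. The extreme eigenvalues of $K_s\Sigma$ are then of order $N^{\pm2\theta/\pi}$, while $\log\kappa=O(N\log N)$. This excludes every smaller exponent.
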